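\documentclass[final,1p,times]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eop}{\hfill$\square$\medskip}
\journal{ }
\begin{document}

\begin{frontmatter}
\title{Positive semi-definiteness of symmetric tensors with entries $\pm1$:\\ a dichotomy at order eight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A positive semi-definite matrix with entries $\pm1$ has rank one. We ask for which even orders $m$ the positive semi-definite symmetric tensors with entries $\pm1$ are similarly rigid, in the sense that all of them arise from finitely many by repeating indices and changing signs. We prove that this happens exactly when $m\le6$. For $m=4$ we list these tensors in every dimension $n$, and there are $4^{n-1}$ of them. For $m=6$ their number is again exponential in $n$, and principal subtensors of bounded dimension decide positive semi-definiteness. For every even $m\ge8$ their number is $2^{\Omega(n^{m/2})}$, no bounded dimension of principal subtensors suffices, and recognizing them is coNP-hard.
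\end{abstract}
\end{frontmatter}

\section{Introduction}

Nonnegativity of a homogeneous polynomial is the condition behind the vacuum stability of scalar potentials \cite{K2016}. It is NP-hard to test already in degree four \cite{HL2013}, so explicit criteria are sought for special classes of coefficient tensors. We use the terminology of Qi \cite{Q2005,Q2013}.

\begin{definition}
Let $\T=(t_{i_1\cdots i_m})$ be a real symmetric tensor of order $m$ and dimension $n$, and put $\T x^m=\sum t_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}$. We say that $\T$ is
\begin{itemize}
\item[(i)] {\bf positive semi-definite} (PSD) if $\T x^m\ge0$ on $\R^n$, and {\bf positive definite} if in addition $0$ is the only zero;
\item[(ii)] {\bf copositive} if $\T x^m\ge0$ on $\R^n_+$;
\item[(iii)] a {\bf sign tensor} if each of its entries is $1$ or $-1$.
\end{itemize}
\end{definition}

For sign matrices, copositivity can be read off the $3\times3$ principal submatrices.

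\begin{theorem}[Baston \cite{B1969}]
A symmetric sign matrix with unit diagonal is copositive exactly when the graph of its negative entries contains no triangle.
\end{theorem}

Song--Liu \cite{SL2023} took this theorem as a model and studied the copositivity of two classes of sign tensors of order $4$ and dimension $3$. Sheng--Song \cite{SS2024} continued that work. A tensor is PSD precisely when it stays copositive under all changes of sign of the variables. For sign matrices this stronger requirement leaves only the $2^{n-1}$ matrices $\sigma\sigma^\top$ with $\sigma\in\{\pm1\}^n$; see Hoffman--Pereira \cite{HP1973} and Hershkowitz--Neumann--Schneider \cite{HNS} for more general results. At order four a new example appears.

\begin{theorem}[Song {\cite[Corollary 2.3]{S2024}}]
A sign tensor of order $4$ and dimension $2$ with $t_{1111}=t_{2222}=1$ is PSD if and only if $t_{1122}=1$. It is positive definite if and only if, moreover, $t_{1112}t_{1222}=-1$.
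\end{theorem}

Ye--Song \cite{YS2025} treated order $4$ and dimension $3$, allowing zero entries as well. We know of no description in higher dimension or higher order, and the following question seems not to have been raised: {\em for a fixed order, do essentially new PSD sign tensors keep appearing as the dimension grows?}

To make it precise, call $\T_i=(t_{ii_2\cdots i_m})$ the $i$th {\em row} of $\T$, and call $i,j$ {\em twins} if $\T_i=\pm\T_j$. Let $r(\T)$ be the number of twin classes. Adding a twin merely replaces a variable $x_i$ by $x_i\pm x_j$. So we ask whether the supremum $r_m$ of $r(\T)$ over all PSD sign tensors of order $m$ is finite. Write $P_m(n)$ for the number of PSD sign tensors of order $m$ and dimension $n$.

\begin{theorem}\label{thm:main}
Let $m\ge2$ be even.
\begin{itemize}
\item[(1)] We have $r_2=1$, $r_4=2$ and $3\le r_6<\infty$. For $m\le6$, $P_m(n)=\Theta((2r_m)^n)$, and there is $k_m$ such that a sign tensor of order $m$ is PSD whenever all its principal subtensors of dimension at most $k_m$ are PSD.
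\item[(2)] For $m\ge8$, we have $r_m=\infty$ and $P_m(n)\ge2^{\lfloor 2n/m\rfloor^{m/2}}$. No such $k_m$ exists, and it is coNP-hard to decide whether a sign tensor of order $m$ is PSD.
\end{itemize}
\end{theorem}

We first classify the tensors of order four (Theorem \ref{thm:four}); no novelty is claimed there for $n\le3$. Secondly, we prove finiteness at order six (Theorem \ref{thm:six}), by combining Ramsey's theorem with a computation in a closed semigroup. Both cases use the fact that every entry in which each index occurs an even number of times equals $1$. Finally, we show that this fact fails from order eight on, and that one negative entry of this kind yields all of part (2) (Theorems \ref{thm:count} and \ref{thm:hard}).

\section{Positive semi-definiteness of 4th order sign tensors}

In multi-index notation, $\T x^m=\sum_{|\alpha|=m}\binom m\alpha t_\alpha x^\alpha$. We call $\alpha$, $t_\alpha$ and $x^\alpha$ {\em even} if all components of $\alpha$ are even. The {\em even part} of a polynomial is the sum of its even terms. Three elementary facts are used throughout.
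\begin{itemize}
\item[(F1)] The even part is the average over all sign changes of the variables. Hence a nonnegative polynomial has a nonnegative even part, and it is zero if its even part is zero.
\item[(F2)] Choose one index in each twin class, and call the resulting principal subtensor $\T'$ the {\em core}. Then $\T x^m=\T'u^m$, where $u_c$ is a signed sum of the variables of the $c$th class. The core has no two distinct twin indices, and $\T$ is PSD if and only if $\T'$ is.
\item[(F3)] If $\T$ is a PSD sign tensor, so is its {\em pull-back} $(t_{\phi(i_1)\cdots\phi(i_m)})$ along any map $\phi$ from a finite set to $\{1,\dots,n\}$.
\end{itemize}
For even $m$, the binary form
$$Q_m(u,z)=\tfrac12\big((z+u)^m+(z-u)^m\big)+\operatorname{Im}(z+\mathrm{i}u)^m$$
comes from a sign tensor whose even entries are $1$.

\begin{lemma}\label{lem:four}
Let $\T$ be a PSD sign tensor of order $4$. Then
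\begin{itemize}
\item[(1)] all even entries are $1$;
\item[(2)] if $t_{iiij}=t_{ijjj}$, then $i$ and $j$ are twins;
\item[(3)] any three distinct indices include a pair $i\ne j$ with $t_{iiij}=t_{ijjj}$.
\end{itemize}
\end{lemma}
{\bf Proof.} (1) Clearly $t_{iiii}=1$. The even part at $e_i+e_j$ is $2+6t_{iijj}$, so $t_{iijj}=1$.

(2) After relabelling and a sign change, let $t_{1112}=t_{1222}=1$. Then $v=e_1-e_2$ is a zero, and thus a minimizer, of the form. So the matrix
$$H_{kl}=t_{11kl}-2t_{12kl}+t_{22kl},$$
which is $1/12$ of the Hessian at $v$, is PSD. Let $k>2$. From $H_{11}=H_{22}=0$ we get $H_{1k}=H_{2k}=0$, and hence $t_{111k},t_{112k},t_{122k},t_{222k}$ have a common value $a$. At $x=e_1+e_2-ae_k$,
$$0\le\T x^4=-3+12t_{12kk}-4a(t_{1kkk}+t_{2kkk})\le5+12t_{12kk}.$$
Thus $t_{12kk}=1$ and $H_{kk}=0$. It follows that $H=0$, so for all $y$ and all real $\lambda$,
$$0\le\T(y+\lambda v)^4=\T y^4+4\lambda(\T_1-\T_2)y^3.$$
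This forces $\T_1=\T_2$.

(3) Suppose that $t_{iiij}=-t_{ijjj}$ for all distinct $i,j\in\{1,2,3\}$, and restrict $\T$ to these indices. On $\{\pm1\}^3$,
$$\T x^4=21+12(t_{1123}x_2x_3+t_{1223}x_1x_3+t_{1233}x_1x_2).$$
If $t_{1123}t_{1223}t_{1233}=-1$, the value $-15$ is attained. So the product is $1$, and a sign change makes all three entries $1$. Then
$$\T x^4=(x_1+x_2+x_3)^4-8\sum_{i\to j}x_i^3x_j,$$
where $i\to j$ means $t_{iiij}=-1$. This relation is a tournament, so we can relabel to have $1\to2\to3$. At $x=(-1,2,1)^\top$ the value is $16-8(-2+8-1)<0$ for either direction of the third arc, a contradiction.\eop

\begin{theorem}\label{thm:four}
A sign tensor $\T$ of order $4$ and dimension $n$ is PSD if and only if
$$\T x^4=Q_4\Big(\sum_{i\in I}\sigma_ix_i,\ \sum_{i\notin I}\sigma_ix_i\Big)$$
for some $I\subseteq\{1,\dots,n\}$ and $\sigma\in\{\pm1\}^n$. In particular, $r_4=2$ and $P_4(n)=4^{n-1}$.
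\end{theorem}
{\bf Proof.} Necessity. By Lemma \ref{lem:four}, $r(\T)\le2$. If $r(\T)=1$, take $I=\emptyset$. If $r(\T)=2$, the core has even entries $1$ and $t_{1112}=-t_{1222}$, so its form is $Q_4(\pm u,z)$.

Sufficiency. We have $Q_4(u,z)=(z^2+2uz-u^2)^2+4u^2z^2$.

There are $2^{n-1}$ tensors with one twin class. For each of the $2^{n-1}-1$ partitions into two classes, there are $2^{n-2}$ choices of signs relative to two fixed representatives, and two choices of core. The total is $4^{n-1}$.\eop

\begin{corollary}
A sign tensor of order $4$ is PSD if all its principal subtensors of dimension at most $4$ are PSD. The number $4$ cannot be lowered.
\end{corollary}
{\bf Proof.} Let $t_{iiij}=t_{ijjj}=\sigma$. Lemma \ref{lem:four}, applied to subtensors, gives $t_{ikls}=\sigma t_{jkls}$ unless $i,j,k,l,s$ are all distinct. In the latter case, part (3) lets us assume $t_{kkkl}=t_{klll}=\rho$, and then
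$$t_{ikls}=\rho\,t_{ikks}=\rho\sigma\,t_{jkks}=\sigma t_{jkls}.$$
So $i,j$ are twins in $\T$. By part (3), $r(\T)\le2$, and (F2) applies. For the last assertion take $(x_1+x_2+x_3+x_4)^4-48x_1x_2x_3x_4$, which is negative at $(1,1,-1,-1)^\top$.\eop

\section{Positive semi-definiteness of 6th order sign tensors}

\subsection{The even entries}

\begin{lemma}\label{lem:even}
All even entries of a PSD sign tensor of order $6$ are $1$.
\end{lemma}
{\bf Proof.} The diagonal entries are $1$. A binary restriction has even part $x^6+15ax^4y^2+15bx^2y^4+y^6$, which is negative at $(2,1)$ if $a=-1$. So the entries of type $(4,2)$ are $1$.

Suppose that a ternary restriction has the entry $-1$ at $x^2y^2z^2$. Its even part is
$$F_e=x^6+y^6+z^6+15(x^4y^2+x^2y^4+x^4z^2+x^2z^4+y^4z^2+y^2z^4)-90x^2y^2z^2.$$
The terms that are odd in both $x$ and $y$ sum to
$$F_o=xy\,(6a_1x^4+20a_2x^2y^2+6a_3y^4+60b_1x^2z^2+60b_2y^2z^2+30cz^4),$$
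with $a_i,b_i,c=\pm1$. Averaging over the sign of $z$, and using both signs of $x$, gives $|F_o|\le F_e$. Now $F_e(1,1,1)=3$, while $b_1=b_2$ would give $|F_o(1,1,1)|\ge120-62$. Hence $b_2=-b_1$, and
$$|F_o(2,1,\sqrt2)-F_o(1,2,\sqrt2)|=2\,|90(a_1-a_3)+720b_1|\ge1080.$$
But $F_e=463$ at both points, so the left side is at most $926$.\eop

\subsection{Tensors generated by a pattern}

We next study the tensors that Ramsey's theorem will produce. Call the elements of $P=\{1,\dots,6\}$ {\em sorts}. A {\em letter} is a symbol $[\alpha]$, where $\alpha$ is a nonempty multiset of at most six sorts. Its degree is $|\alpha|$, and we abbreviate $[p]$ to $p$. A {\em word} is a finite sequence of letters, and its degree is the sum of their degrees. For instance, $[pq]$, $pq$ and $qp$ are three different words of degree $2$ when $p\ne q$.

A {\em pattern} is a function $\varepsilon$ from the words of degree $6$ to $\{\pm1\}$. It defines a sign tensor $\T^\varepsilon_N$ on the index set $P\times\{1,\dots,N\}$ as follows. Given six indices, group them by their second coordinates, in increasing order. The sorts in each group form a letter, and the entry is the value of $\varepsilon$ on the resulting word.

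\begin{theorem}\label{thm:pattern}
If $\T^\varepsilon_N$ is PSD for every $N$, then $\varepsilon(w)$ depends only on the multiset of all sorts occurring in $w$.
\end{theorem}

Fix such a pattern. Take the free unital associative real algebra on the letters, with all words of degree above $6$ set to zero. Let $L$ be the linear functional that equals $\varepsilon$ on words of degree $6$ and vanishes on all other words. Let $\mathbb A$ be the quotient by the ideal
$$\{a:\ L(bac)=0\ \mbox{for all words }b,c\}.$$
This is a finite-dimensional algebra on which $L$ is still defined, and all computations below take place in it. For $x\in\R^P$ put
$$E_j(x)=\sum_{|\alpha|=j}\binom j\alpha x^\alpha[\alpha],\qquad \hat x=E_1(x),\qquad E(x)=1+\sum_{j=1}^6\frac{E_j(x)}{j!}.$$
The form of $\T_N^\varepsilon$ at $(x_1,\dots,x_N)\in(\R^P)^N$ is $720\,L(E(x_1)\cdots E(x_N))$. Therefore $L\ge0$ on the closure $S$ of the semigroup generated by all $E(x)$.

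Throughout this subsection,
$$g=E(x_1)\cdots E(x_k),\qquad h=E(x_{k+1})\cdots E(x_N),$$
with $0\le k\le N$ arbitrary. For $a\in\mathbb A$, the coefficients of the polynomial $L(gah)$ are positive multiples of the numbers $L(bac)$, and every pair of words $b,c$ occurs for suitable $k,N$. Thus $a=0$ if all these polynomials vanish.

We use the tangent wedge of $S$, a standard tool in the Lie theory of semigroups \cite{HHL1989}:
$$\mathcal C=\{\Lambda\in\mathbb A:\ e^{\tau\Lambda}\in S\mbox{ for all }\tau\ge0\},\qquad\mathfrak g=\mathcal C\cap(-\mathcal C).$$

\begin{lemma}\label{lem:wedge}
\begin{itemize}
\item[(1)] If $j\ge1$ and $\gamma(t)=1+t^j\Lambda+O(t^{j+1})$ lies in $S$ for $t>0$, then $\Lambda\in\mathcal C$.
\item[(2)] The set $\mathfrak g$ is a vector space, is closed under commutators, and contains every sort.
\item[(3)] We have $\varepsilon(w)=1$ for every word $w$ of degree $6$ that is a product of even letters and of squares $pp$ of sorts.
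\end{itemize}
\end{lemma}
{\bf Proof.} (1) For $\tau>0$, we have $\gamma((\tau/\nu)^{1/j})^\nu\to e^{\tau\Lambda}$ as the integer $\nu$ tends to infinity.

(2) Apply (1) to $e^{tX}e^{tY}$, to $e^{tX}e^{tY}e^{-tX}e^{-tY}$ and to $E(\pm te_p)$.

(3) Consider a product in which each factor is either $E(x_i)$ or $e^{s_ip_i}$, with separate variables for the separate factors. It lies in $S$, and applying $720L$ gives the form of a PSD sign tensor. For a suitable sequence of factors, $\varepsilon(w)$ is an even entry of this tensor. Now use Lemma \ref{lem:even}.\eop

The {\em type} of a word of degree $3$ is the sum, over its letters, of the number of distinct sorts in the letter. So $L(bac)$ belongs to a monomial $X^3$, $X^2Y$ or $XYZ$ of $L(gah)$ according as $bc$ has type $1$, $2$ or $3$.

\begin{lemma}\label{lem:cubic}
Let $u,u',w$ be words of degree $3$.
\begin{itemize}
\item[(1)] If $u-u'\in\mathfrak g$, then $u=u'$ in $\mathbb A$.
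\item[(2)] If $u-2w+u'\in\mathfrak g$ and $u,u'$ have type $2$, then $u=w=u'$ in $\mathbb A$.
\end{itemize}
\end{lemma}
{\bf Proof.} Let $\Lambda$ be the given element of $\mathfrak g$. Put $F=720L(gh)$, $D=6L(g\Lambda h)$ and $\kappa=L(\Lambda^2)$. For all real $\tau$,
$$0\le L(ge^{\tau\Lambda}h)=\frac F{720}+\frac{\tau D}6+\frac{\tau^2\kappa}2,$$
so $\kappa\ge0$ and $D^2\le\kappa F/10$. The tensor of the cubic form $D$ has entries $L(b\Lambda c)$, which are even integers. Let $M_j$ be their largest absolute value when $bc$ has type $j$.

Expanding $\Lambda^2$ gives $\kappa\le16$. Restriction to one variable gives $M_1^2\le1.6$, so $M_1=0$. Next restrict to two or three variables, and average over their values $\pm1$. The mean of $F$ is at most $32$ or $183$, respectively. By the orthogonality of distinct squarefree monomials on the cube,
\begin{equation}\label{eq:M}
9M_2^2\le3.2\,\kappa,\qquad36M_3^2\le18.3\,\kappa.
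\end{equation}
Hence $M_2,M_3\le2$. Since $\kappa$ equals $L(\Lambda u)-L(\Lambda u')$ or $L(\Lambda u)-2L(\Lambda w)+L(\Lambda u')$, we obtain $\kappa\le8$. Then \eqref{eq:M} gives $M_2=0$. In both cases it follows that $\kappa\le2M_3\le4$, and now \eqref{eq:M} gives $M_3=0$. Thus $\Lambda=0$.

In case (2), this says that $\varepsilon(buc)+\varepsilon(bu'c)=2\varepsilon(bwc)$ whenever $bc$ has degree $3$. So these three signs agree.\eop

\noindent{\bf Proof of Theorem \ref{thm:pattern}.} It suffices to show that, in $\mathbb A$, the sorts commute and every letter is the product of its sorts. Put $R(x)=E_2(x)-\hat x^2$. Since
$$E(tx)e^{-t\hat x}=1+\tfrac12t^2R(x)+O(t^3),$$
we have $R(x)\in\mathcal C$.

{\em Step 1: $[pp]=p^2$.} Let $R=R(e_p)=[pp]-p^2$. Suppose that some polynomial $L(gR^jh)$ with $j\ge1$ is nonzero, and take $j$ largest for the given $k,N$. Letting $\tau\to+\infty$ in $L(ge^{\tau R}h)\ge0$ shows that this polynomial is nonnegative. By Lemma \ref{lem:wedge}(3), each of its even coefficients is a multiple of $(1-1)^j=0$. This contradicts (F1). Hence $R=0$.

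{\em Step 2: $pq=qp$.} Let $C=pq-qp\in\mathfrak g$. By Step 1,
$$pC-Cp=[pp]q-2pqp+q[pp]\in\mathfrak g.$$
Lemma \ref{lem:cubic}(2) gives $ppq=pqp$, that is, $pC=0$. By symmetry $qC=0$, so $C^2=0$. Then $L(gh)+\tau L(gCh)\ge0$ for all real $\tau$, and $C=0$.

{\em Step 3: $[pq]=pq$ for $p\ne q$.} Let $\Lambda=[pq]-pq$, and let $x$ be supported on $\{p,q\}$. Steps 1 and 2 give $R(x)=2x_px_q\Lambda$, so $\Lambda\in\mathfrak g$. Consequently $S$ contains
$$E(tx)\big(e^{t^2R(x)/2}e^{t\hat x}\big)^{-1}=1+\tfrac16t^3K(x)+O(t^4),\qquad K(x)=E_3(x)-\hat x^3-3R(x)\hat x.$$
As $K(-x)=-K(x)$, every $K(x)$ lies in $\mathfrak g$. So does the coefficient of $x_p^2x_q$ in $K$, which is
$$3\big([ppq]-2[pq]p+[pp]q\big).$$
Lemma \ref{lem:cubic}(2) yields $\Lambda p=0$. Interchanging the two exponentials yields $p\Lambda=0$ in the same way. Therefore
$$\Lambda^2=\Lambda[pq]=[pq][pq]-qp[pq]=[pq][pq]-[pp][qq].$$
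The polynomial $\tau\mapsto L(ge^{\tau\Lambda}h)$ has degree at most $3$ and is nonnegative on $\R$. Its cubic coefficient must vanish, so the quadratic form $L(g\Lambda^2h)$ is nonnegative. Its diagonal coefficients are $\frac12(\varepsilon(b[pq][pq]c)-1)\le0$, where $bc$ is an even letter of degree $2$. So this form is zero. The polynomial in $\tau$ is then affine, hence constant, and $\Lambda=0$.

{\em Step 4: letters of degree $j=3,4,5,6$.} Let $\pi_\alpha$ be the product of the sorts in $\alpha$, and assume that $[\alpha]=\pi_\alpha$ for $|\alpha|<j$. Then
$$E(tx)e^{-t\hat x}=1+\frac{t^j}{j!}\Delta(x)+O(t^{j+1}),\qquad\Delta(x)=\sum_{|\alpha|=j}\binom j\alpha x^\alpha([\alpha]-\pi_\alpha),$$
so $\Delta(x)\in\mathcal C$. If $j=3$, then $\Delta$ is odd, each $[\alpha]-\pi_\alpha$ lies in $\mathfrak g$, and Lemma \ref{lem:cubic}(1) applies. If $j\ge4$, then $\Delta(x)^2=0$, so $L(g\Delta(x)h)$ is a nonnegative polynomial in $x,x_1,\dots,x_N$. Its even part vanishes by Lemma \ref{lem:wedge}(3), and (F1) gives $\Delta=0$. This finishes the induction.\eop

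\subsection{The number of twin classes}

\begin{theorem}\label{thm:six}
We have $3\le r_6<\infty$.
\end{theorem}
{\bf Proof.} Suppose that $r_6=\infty$. For any $M$, take a PSD sign tensor with a set of $2^M$ pairwise different rows. For $k=1,\dots,M$, choose a $5$-tuple of indices $\gamma_k$ at which the remaining rows do not all agree. Keep the rows that take the more frequent sign there, breaking a tie arbitrarily, and let $i_k$ index one of the discarded rows. Then
\begin{equation}\label{eq:split}
t_{i_k\gamma_k}\ne t_{i_l\gamma_k}\qquad(k<l).
\end{equation}
Pull the tensor back to $P\times\{1,\dots,M\}$ by sending $(1,k)$ to $i_k$, and $(2,k),\dots,(6,k)$ to the members of $\gamma_k$.

For $j\le6$, a word of degree $6$ with $j$ letters and a set of positions $k_1<\dots<k_j$ specify an entry of the pull-back. Colour the set $\{k_1,\dots,k_j\}$ by the list of these entries over all such words. Given $N\ge6$, for large $M$ Ramsey's theorem \cite{R1930} provides $N$ positions on which all six colourings are constant. The corresponding principal subtensor is $\T_N^\varepsilon$ for some pattern $\varepsilon$, and \eqref{eq:split} gives
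$$\varepsilon([123456])\ne\varepsilon([23456][1]).$$
There are finitely many patterns, so one of them occurs for infinitely many $N$. For this pattern all $\T_N^\varepsilon$ are PSD, contrary to Theorem \ref{thm:pattern}.

For the lower bound, consider $Q_6(x+y,z)-120x^3yz^2$, which is the form of a sign tensor. The entries at $x^6$ and $x^5y$ agree, while those at $x^4z^2$ and $x^3yz^2$ differ, so $x,y$ are not twins. Neither is a twin of $z$, because $Q_6$ is not a sixth power. With $u=x+y$ we have $x^3y\le\frac{27}{256}u^4$, so the form is at least $Q_6(u,z)-\frac{405}{32}u^4z^2$. At $(u,z)=(-s,1)$ this equals
$$\Big(s^3-3s^2-\frac72s+\frac12\Big)^2+s^2\Big(\frac{11}{32}s^2-2s+3\Big)+\frac14(11s^2-10s+3).$$
Both quadratics have negative discriminant, so the tensor is PSD.\eop

\begin{corollary}\label{cor:local}
Let $m\in\{2,4,6\}$. Then $P_m(n)=\Theta((2r_m)^n)$, and positive definite sign tensors of order $m$ have dimension at most $r_m$. A sign tensor of order $m$ is PSD if all its principal subtensors of dimension at most $m(r_m+1)^2$ are PSD.
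\end{corollary}
{\bf Proof.} A PSD sign tensor is specified by one of finitely many cores, together with a class and a sign for each index. Conversely, a fixed core on the first $r_m$ indices has $(2r_m)^{n-r_m}$ different extensions. Two distinct twins give a zero $e_i\pm e_j$ of the form, which proves the second assertion.

For the last one, suppose that $r(\T)>r_m$. Choose $r_m+1$ indices in different classes. For each pair of them, add $m-1$ indices showing that the two rows are not equal, and $m-1$ showing that they are not opposite. The resulting principal subtensor has dimension at most $m(r_m+1)^2$ and more than $r_m$ twin classes, so it is not PSD. Thus the hypothesis forces $r(\T)\le r_m$, and (F2) applies.\eop

This proves Theorem \ref{thm:main}(1). In particular, PSD sign tensors of these orders can be recognized in polynomial time.

\section{Positive semi-definiteness of sign tensors of order at least 8}

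In this section $m=2d\ge8$ is fixed, and $|\cdot|$ denotes the Euclidean norm of a vector.

\subsection{A negative even entry}

\begin{lemma}\label{lem:negative}
Some PSD sign tensor of order $m$ has an even entry equal to $-1$.
\end{lemma}
{\bf Proof.} Put $u=x+y$, so that $x^4+y^4\ge u^4/8$.

(1) Let $m=8$. Put $z=v+w$ and
$$F=Q_8(u,z)+140(B-u^4z^4),\qquad B=u^4(v^4+w^4)+6v^2w^2(x^4+y^4).$$
The polynomial $B$ is a sum of some of the terms in the expansion of $u^4z^4$, and $u^4z^4$ has coefficient $70$ in $Q_8$. So $F$ is the form of a sign tensor in $x,y,v,w$, whose entry at $x^2y^2v^2w^2$ is $-1$. For $uz\ne0$ and $s=z/u-u/z$,
$$\frac{Q_8(u,z)}{u^4z^4}=s^4+8s^3+32s^2-32s+128=120+(s^2+4s-2)^2+4s^2+4(2s-1)^2.$$
Moreover,
$$B\ge u^4\Big(\frac58(v^4+w^4)+\frac38(v^2+w^2)^2\Big)\ge\frac{11}{64}u^4z^4.$$
Hence $F\ge(120-140+140\cdot\frac{11}{64})u^4z^4=\frac{65}{16}u^4z^4\ge0$.

(2) Let $m\ge10$. The form
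$$F=Q_m(u,z)+2\binom m4(x^4+y^4-u^4)z^{m-4}\ \ge\ Q_m(u,z)-\frac74\binom m4u^4z^{m-4}$$
comes from a sign tensor in $x,y,z$ with the entry $-1$ at $x^2y^2z^{m-4}$. Since $|\operatorname{Im}(z+\mathrm iu)^m|\le(u^2+z^2)^d$,
$$Q_m(u,z)\ge\sum_{j=0}^dc_ju^{2j}z^{m-2j}\ge(c_2+2\sqrt{c_1c_3})\,u^4z^{m-4},\qquad c_j=\binom m{2j}-\binom dj\ge0.$$
For $j=1,2,3$ the ratio $\binom dj/\binom m{2j}$ equals
$$\frac1{m-1},\qquad\frac3{(m-1)(m-3)},\qquad\frac{15}{(m-1)(m-3)(m-5)},$$
and so it is at most $\frac19,\frac1{21},\frac1{21}$, respectively. Also
$$\binom m2\binom m6\binom m4^{-2}=\frac{2(m-4)(m-5)}{5(m-2)(m-3)}\ge\frac3{14}.$$
Thus $c_2+2\sqrt{c_1c_3}\ge\frac{20+2\sqrt{80}}{21}\binom m4>\frac74\binom m4$, and $F\ge0$.\eop

Write the negative entry as $t_{a_1a_1\cdots a_da_d}$, where the $a_c$ need not be distinct. Given disjoint finite sets $I_1,\dots,I_d$, pull the tensor back by sending $I_c$ to $a_c$. We obtain a PSD sign tensor, whose form we call $f_0$. It depends only on the $d$ sums $\sum_{i\in I_c}x_i$, and every entry with exactly two indices in each $I_c$, counted with multiplicity, is $-1$.

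\begin{theorem}\label{thm:count}
We have $P_m(n)\ge2^{\lfloor n/d\rfloor^d}$ and $r_m=\infty$.
\end{theorem}
{\bf Proof.} Let $I_1,\dots,I_d$ be a balanced partition of $\{1,\dots,n\}$. Changing the entry of $f_0$ at $x_{i_1}^2\cdots x_{i_d}^2$, with $i_c\in I_c$, from $-1$ to $1$ adds a square to the form. These changes can be made independently, which gives the bound. A finite $r_m$ would imply $P_m(n)=O((2r_m)^n)$, as in Corollary \ref{cor:local}.\eop

\subsection{Multilinear forms of norm one}

The {\em norm} $\|\Phi\|$ of a multilinear form $\Phi$ is its maximum over tuples of unit vectors.

\begin{lemma}\label{lem:embed}
Let $\Phi(y_1,y_1',\dots,y_4,y_4')$ be an $8$-linear form with coefficients in $\{0,1\}$. One can construct in polynomial time a sign tensor $\T_\Phi$ of order $m$, whose variables include those of $\Phi$, such that
\begin{itemize}
\item[(1)] $\T_\Phi$ is not PSD if $\|\Phi\|>1$;
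\item[(2)] a principal subtensor of $\T_\Phi$ is PSD if $\Phi$ has norm at most $1$ after the variables outside that subtensor are set to zero.
\end{itemize}
\end{lemma}
{\bf Proof.} For $c\le4$, let $I_c$ consist of the coordinates of $y_c,y_c'$ and one spare variable. For $c>4$, let it consist of a variable $\zeta_c$ and one spare variable. Take the form
$$f_0+\frac{2\,m!}{2^d}\prod_{c>4}\zeta_c^2\cdot\Big(\prod_{c=1}^4(|y_c|^2+|y_c'|^2)+16\,\Phi\Big).$$
Each added monomial has degree two in each $I_c$ and carries twice its multinomial coefficient. So some entries $-1$ have become $1$, and we again have a sign tensor. Part (2) follows from $f_0\ge0$ and $|y_c|^2+|y_c'|^2\ge2|y_c||y_c'|$.

For (1), choose unit vectors with $\Phi<-1$, and put $\zeta_c=1$. Use the spare variables to make the sum over each $I_c$ zero. Then $f_0=0$ and the bracket is negative.\eop

We now construct forms whose norm exceeds $1$ only on vectors of large support. The plan of losing $1/t$ on a diagonal and regaining more from a locally sparse structure is that of Frankl--R\"odl \cite{FR1984}. For hypergraph Lagrangians, a parallel phenomenon at the value of a single edge was recently found by Gu; see \cite[Theorem 3]{GS2026}. The next lemma combines Margulis' graphs of large girth \cite{M1982} with a norm estimate of Akemann--Ostrand \cite{AO1976}. We include its proof.

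\begin{lemma}\label{lem:girth}
There is a constant $c_0>0$ with the following property. For each integer $k\ge2$ one can construct, in time polynomial in $k$, a set $V$ with $|V|\le k^{c_0}$ and permutation matrices $A_1,\dots,A_{25}$ on $V$ with disjoint supports, such that
$$\sum_{a=1}^{25}\eta_a\,\xi^\top A_a\xi'\le2\,|\eta|\,|\xi|\,|\xi'|$$
whenever $\eta,\xi,\xi'\ge0$ and each of $\xi,\xi'$ has at most $k$ nonzero coordinates.
\end{lemma}
{\bf Proof.} Fix free generators $g_1,\dots,g_{25}$ of a free subgroup of $SL_2(\mathbb Z)$, and an integer $M$ bounding the operator norms of all $g_a^{\pm1}$. Let $\ell$ be the least integer with $(50/49)^{2\ell}\ge2k$. Put $q=M^{2\ell}+2$ and $V=SL_2(\mathbb Z/q\mathbb Z)$, and let $A_a$ represent right multiplication by $g_a$. Since $\ell=O(\log k)$, the size and the time are polynomial in $k$.

Join $h$ in one copy of $V$ to $hg_a$ in a second copy by an edge of colour $a$. No nonempty reduced word of length at most $2\ell$ in the $g_a^{\pm1}$ is the identity modulo $q$. So this bipartite graph has no multiple edges and no cycles of length at most $2\ell+1$. In particular, its balls of radius $\ell$ induce trees.

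Let $|\eta|=1$, and give colour $a$ the weight $\eta_a$. Put $s=12/25$ and $b_a=\sqrt{s^2+\eta_a^2}$. By concavity, $\sum_ab_a\le13$. Root one of the trees, and on an edge of colour $a$ with child $i$ and parent $j$ use
$$2\eta_a|X_iX_j|\le(b_a+s)X_i^2+(b_a-s)X_j^2.$$
Each vertex meets each colour at most once and has at most one parent. So it receives a total coefficient of at most $2s+\sum_a(b_a-s)\le49/25$. Thus the weighted adjacency matrix of each ball has norm at most $49/25$.

Let $W$ be the weighted adjacency matrix induced on the supports of $\xi$ and $\xi'$, taken in the two copies of $V$. A closed walk of length $2\ell$ stays in the ball of radius $\ell$ about its starting point, and all weights are nonnegative. Hence
$$\|W\|^{2\ell}\le\operatorname{tr}W^{2\ell}\le2k\,(49/25)^{2\ell}\le2^{2\ell},$$
which gives the assertion.\eop

Keep $k$, $V$ and the $A_a$. Let $\Gamma$ be a graph, and put $I=V\times V(\Gamma)$. Say that $(h,v)$ and $(h',v')$ {\em conflict} if $h=h'$, or $v=v'$, or $vv'$ is an edge of $\Gamma$. Let $K$ be the $0/1$ matrix of this relation. It is symmetric and has unit diagonal. Define matrices $B_a$ on $I$ by $B_a((h,v),(h',v'))=A_a(h,h')$. For $x,x',y,y'\in\R^I$, $z,z'\in\R^{\{0,\dots,25\}}$ and $w,w'\in\R^{\{0,1\}}$, set
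$$\Phi=\langle z,z'\rangle\langle w,w'\rangle\sum_{i,j\in I}(1-K_{ij})x_ix_i'y_jy_j'+z_0w_0w_1'\sum_{a=1}^{25}z_a'\sum_{i,j\in I}B_a(i,j)\,x_iy_ix_j'y_j'.$$
This is an $8$-linear form with coefficients in $\{0,1\}$.

\begin{lemma}\label{lem:norm}
\begin{itemize}
\item[(1)] If $\Gamma$ has an independent set of size $|V|$, then $\|\Phi\|>1$.
\item[(2)] We have $\Phi\le1$ at every tuple of unit vectors for which neither the support of $x$ nor that of $x'$ contains $k+1$ pairwise non-conflicting indices.
\end{itemize}
\end{lemma}
{\bf Proof.} (1) Put $t=|V|$, and let $h\mapsto v_h$ be an injection of $V$ into an independent set. Let $x=x'=y=y'$ equal $t^{-1/2}$ at the indices $(h,v_h)$ and $0$ elsewhere. Take $z=z'=(2^{-1/2},50^{-1/2},\dots,50^{-1/2})$ and $w=w'=(2^{-1/2},2^{-1/2})$. Then
$$\Phi=1-\frac1t+\frac5{4t}>1.$$

(2) We may assume that all vectors are nonnegative. Put
$$\nu=\sum_{i,j}K_{ij}x_i^2y_j^2,\qquad\nu'=\sum_{i,j}K_{ij}x_i'^2y_j'^2,\qquad\rho=\sqrt{\nu\nu'}\in[0,1].$$
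By Cauchy--Schwarz,
\begin{equation}\label{eq:loss}
\sum_{i,j}(1-K_{ij})x_ix_i'y_jy_j'\le\sqrt{(1-\nu)(1-\nu')}\le1-\rho.
\end{equation}
Let $\xi_i=x_iy_i$, $\xi_i'=x_i'y_i'$, $\eta=(z_1',\dots,z_{25}')$ and $G=\sum_a\eta_a\xi^\top B_a\xi'$. We claim that
\begin{equation}\label{eq:gain}
G\le|\eta|\min\{1,2\rho\}.
\end{equation}
The entries of $\sum_a\eta_aB_a$ are at most $|\eta|$, and the coordinate sums of $\xi,\xi'$ are at most $1$. This gives $G\le|\eta|$. Since $K$ is symmetric, $\xi^\top K\xi\le\nu$ and $\xi'^\top K\xi'\le\nu'$. So it remains to show that
$$G^2-4|\eta|^2(\xi^\top K\xi)(\xi'^\top K\xi')\le0.$$
We shift weight as Motzkin--Straus \cite{MS1965} do. Suppose that two distinct indices $i,j$ in the support of $\xi$ conflict. Along the line $\xi+\tau(e_i-e_j)$ the function $\xi^\top K\xi$ is affine, so the left side above is convex. Without decreasing it, we can therefore move all the weight of one of $i,j$ to the other. Repeat this, and treat $\xi'$ in the same way. At the end each support consists of at most $k$ pairwise non-conflicting indices, which have distinct first coordinates. Then $\xi^\top K\xi=|\xi|^2$ and $\xi'^\top K\xi'=|\xi'|^2$, and Lemma \ref{lem:girth} proves the claim.

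Put $a=\langle z,z'\rangle\langle w,w'\rangle\in[0,1]$ and $b=z_0|\eta|w_0w_1'$. By \eqref{eq:loss} and \eqref{eq:gain},
$$\Phi\le a(1-\rho)+b\min\{1,2\rho\}\le\max\{a,\ a/2+b\}.$$
Write $z_0=\cos\varphi$ and $|\eta|=\cos\psi$ with $\varphi,\psi\in[0,\pi/2]$, and let $\theta=\cos(\varphi+\psi)$. Then $\langle z,z'\rangle\le\sin(\varphi+\psi)$ and $z_0|\eta|\le(1+\theta)/2$. Hence
$$\tfrac12\langle z,z'\rangle^2+z_0^2|\eta|^2\le\tfrac12(1-\theta^2)+\tfrac14(1+\theta)^2=1-\tfrac14(1-\theta)^2\le1.$$
Likewise $\frac12\langle w,w'\rangle^2+w_0^2w_1'^2\le1$. Cauchy--Schwarz now gives $a/2+b\le1$.\eop

\subsection{Applications to testing positive semi-definiteness}

We use Zuckerman's theorem \cite{Z2007} in its gap form. For each $\delta>0$, it is NP-hard to distinguish graphs on $n$ vertices that have an independent set of size at least $n^{1-\delta}$ from those in which every independent set has size at most $n^\delta$.

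\begin{theorem}\label{thm:hard}
Let $m\ge8$ be even.
\begin{itemize}
\item[(1)] For every $k$ there is a sign tensor of order $m$ that is not PSD, although all its principal subtensors of dimension at most $k$ are PSD.
\item[(2)] It is coNP-hard to decide whether a sign tensor of order $m$ is PSD.
\end{itemize}
\end{theorem}
{\bf Proof.} (1) Let $k\ge2$, and let $\Gamma$ be the edgeless graph on $|V|$ vertices. By Lemma \ref{lem:norm}, $\|\Phi\|>1$, while every restriction of $\Phi$ to at most $k$ variables has norm at most $1$. By Lemma \ref{lem:embed}, $\T_\Phi$ is as required.

(2) Take $\delta=1/(c_0+1)$. Given a graph $\Gamma$ on $n$ vertices, with $n$ large, construct $\T_\Phi$ for $k=\lfloor n^\delta\rfloor$. This takes polynomial time, and $|V|\le n^{1-\delta}$. If $\Gamma$ has an independent set of size at least $n^{1-\delta}$, then $\|\Phi\|>1$ and $\T_\Phi$ is not PSD.

Suppose instead that all independent sets have size at most $n^\delta$. The second coordinates of pairwise non-conflicting indices are distinct and form an independent set, so there are at most $k$ such indices. Then $\|\Phi\|\le1$ and $\T_\Phi$ is PSD.\eop

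Theorems \ref{thm:count} and \ref{thm:hard} together give Theorem \ref{thm:main}(2).

\section{Conclusions}

Up to twins, there are finitely many PSD sign tensors of each of the orders $2$, $4$ and $6$, and infinitely many of every larger even order. The same boundary separates exponential from superexponential counts, a test by bounded principal subtensors from the absence of one, and polynomial-time recognition from coNP-hardness. It is also the point at which an even entry can first be negative.

We have not determined the value of $r_6$. Also, the large tensors of Section 4 have nontrivial zeros, so it remains open whether, for some fixed $m\ge8$, positive definite sign tensors exist in every dimension.

\end{document}
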